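\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Reduced Rank Multivariate Regression\\ over Convex and Star-Shaped Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In reduced rank multivariate regression, $p$ functions that span a space of dimension at most $r$ are observed at $n$ points each. Under Gaussian noise of known variance $\sigma^2$, we reduce this problem to univariate regression without any smoothness or kernel assumption. For every convex class containing zero, every common design, every squared Hilbert seminorm loss and $p\ge r\log r$, the minimax risk per output is at most a constant times the sum of two univariate quantities. These are the minimax risk with $p/r$ times as much data, and the squared modulus of continuity at $\sigma\sqrt{r/n}$. The sum is the minimax rate for each fixed $r\ge2$. When $r\to\infty$ and the second term is negligible, we also obtain the exact leading constant. We then treat star-shaped classes under prediction loss, with a common design or, for bounded classes, independent designs. At every rank, knowing the shared subspace improves the minimax risk by at most a constant factor, provided the functions may deviate from it by the univariate error with $np/r$ observations. This tolerance cannot be removed in general. Our estimators use exhaustive search.
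\end{abstract}

\section{Introduction}

Multivariate regression, or multi-task learning, estimates several regression functions together in the hope that each benefits from the data of the others. A standard way to link $p$ functions is to assume that they span a space of small dimension $r$. For linear functions this model goes back to Anderson (1951) and Izenman (1975), and its optimal rates are known; see Bunea, She and Wegkamp (2011), Giraud (2011) and Rohde and Tsybakov (2011).

For nonlinear functions, the theory has mostly been developed one class at a time. Foygel et al.\ (2012) consider additive models. Kernel methods are proposed or analyzed by Mukherjee and Zhu (2011), Brogat-Motte et al.\ (2022) and Meunier et al.\ (2023). Cai, Chakraborty and Kpotufe (2026) give sharp rates for estimating a shared subspace. More general upper bounds come from representation learning; see Baxter (2000), Maurer, Pontil and Romera-Paredes (2016), Tripuraneni, Jordan and Jin (2020) and Du et al.\ (2021). These bounds start from a prescribed class of representations and are stated through a complexity measure of that class.

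A basic question remains: if we know how hard it is to estimate one function from a class, how hard is it to estimate $p$ such functions of joint rank $r$? Wang and Zhou (2020) study the reduced rank kernel ridge estimator for Sobolev classes, with the aim of recovering the functions away from the sample points. When all components have norms of order one, their bound is the same as for separate estimation. Their simulations lead them to conjecture that rank reduction is nevertheless always desirable for a low rank target. Two obstacles stand in the way of a general answer. A rotation of the outputs preserves the sum of their squared kernel norms, but takes the functions out of a general class. Also, the entropy theory of minimax rates (Le Cam, 1973; Birg\'e, 1983; Yang and Barron, 1999; Neykov, 2023) is designed for losses that match the information in the data, and an out-of-sample loss need not do so.

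In this work we show that, under Gaussian noise, rank $r$ multiplies the sample size by $p/r$, apart from a cost for the unknown loadings. Theorem \ref{upper} proves this for every convex class containing zero, every common design and every squared Hilbert seminorm loss. The proof uses a univariate minimax estimator as a black box, so it applies even where the univariate rate or constant is unknown. Theorem \ref{lower} shows that the pooling term is necessary, with its constant when $r$ and $p/r$ are large, and that the whole bound is of the right order for fixed $r\ge2$. Theorem \ref{relaxed} treats all ranks, star-shaped classes and independent designs under prediction loss. To our knowledge, these reductions are new. Their main outside ingredient is the column selection lemma of Boutsidis, Drineas and Magdon-Ismail (2014), which builds on Batson, Spielman and Srivastava (2012).

\section{Background and methodology}\label{background}

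We first define the univariate quantities in which the results are expressed, and then describe the multivariate model and our estimator. The letters $c,C,C'$ denote positive constants, which are absolute unless stated otherwise. We write $a\asymp b$ if $ca\le b\le Ca$, and $|\cdot|$ for the Euclidean norm.

\subsection{Univariate regression over a function class}

Let $\cK$ be a class of real functions on a set $\Omega$, and fix any $x_1,\dots,x_n\in\Omega$. We observe $y_i=f(x_i)+\xi_i$, where $f\in\cK$, the $\xi_i$ are independent $N(0,\sigma^2)$, and $\sigma$ is known. Put
\[
v=\sigma^2/n,\qquad \theta(f)=n^{-1/2}(f(x_1),\dots,f(x_n))^T,\qquad \|f\|_n=|\theta(f)|.
\]
After division by $\sqrt n$, the data are $Y=\theta(f)+\sqrt v\,Z$ with $Z$ standard normal.

The loss is $\|\hat f-f\|^2$, where $\|\cdot\|$ is any seminorm on the span of $\cK$ that comes from a semi-inner product and has a separable completion $\HH$. Examples are $\|\cdot\|_n$, the $L_2$ norm under any test distribution, a Sobolev norm, and the absolute value at one point. Estimators take values in $\HH$ and may be randomized. For $u\ge0$ and $t>0$, define
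\begin{align*}
R(u)&=\inf_{\hat f}\sup_{f\in\cK}E\|\hat f(\theta(f)+\sqrt u\,Z)-f\|^2,\\
\omega(t)&=\sup\{\|f-g\|: f,g\in\cK,\ \|f-g\|_n\le t\}.
\end{align*}
Thus $R(v/m)$ is the minimax risk from $m$ independent replications of the experiment, and $\omega$ is the modulus of continuity of optimal recovery (Donoho, 1994). We assume throughout that the univariate minimax risk is positive and finite. Let $\bar R$ be the least concave majorant of $R$ on $[0,\infty)$.

We call $\cK$ star-shaped if $\alpha\cK\subset\cK$ for $0\le\alpha\le1$. In that case, for $u,t>0$ and $\lambda\ge1$,
\begin{equation}\label{scaling}
R(u)\le R(\lambda u)\le\lambda R(u),\qquad \omega(t)\le\omega(\lambda t)\le\lambda\omega(t),\qquad R(u)\le\bar R(u)\le2R(u).
\end{equation}
The first two chains follow by adding noise and by rescaling the data or the functions. The third holds because the affine function $u'\mapsto R(u)(1+u'/u)$ majorizes $R$. Being concave and nonnegative, $\bar R$ also satisfies the first chain.

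\subsection{Reduced rank multivariate regression}

Now let $F=(f_1,\dots,f_p)^T\in\cK^p$, and suppose that we observe
\begin{equation}\label{model}
y_{ij}=f_j(x_i)+\xi_{ij},\qquad 1\le i\le n,\quad 1\le j\le p,
\end{equation}
with independent $N(0,\sigma^2)$ errors. Equivalently, $Y_j=\theta(f_j)+\sqrt v\,Z_j$. We identify functions whose difference vanishes in both $\|\cdot\|$ and $\|\cdot\|_n$. For $1\le r\le p$, let
\[
\cA_r=\{F\in\cK^p:\ \dim\operatorname{span}\{f_1,\dots,f_p\}\le r\}.
\]
No condition is placed on a basis of the span, on the loadings, or on singular values. Norms of vector-valued functions are averaged over the outputs, so $\|F\|^2=p^{-1}\sum_j\|f_j\|^2$, and likewise for $\|F\|_n$. The minimax risk of $\cA\subset\cK^p$ is
\[
M(\cA)=\inf_{\hat F}\sup_{F\in\cA}E\|\hat F-F\|^2 .
\]
Elementwise estimation gives $M(\cA_r)\le R(v)$.

For $a\in\RR^p$, the pooled response $\sum_ja_jY_j$ is a univariate observation of $a^TF$ with noise level $v|a|^2$. It is useful if $|a|^2$ is about $r/p$ and $a^TF$ belongs to $\cK$. Which vectors have these properties depends on $F$. Our estimator splits the data into two independent copies and proceeds in three steps.
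\begin{enumerate}
\item For each set $W$ of $O(r)$ vectors in a fixed finite family $\cW$, and each $a\in W$, apply a univariate minimax estimator to the pooled response from the first copy.
\item Let $Q_W\subset\HH$ be the span of the resulting estimates.
\item Use the second copy to choose $W$ and to fit all $p$ outputs in $Q_W$.
\end{enumerate}
The family $\cW$ is given in Proposition \ref{pool}, and the third step in Lemma \ref{select}.

\section{Theoretical properties}\label{theory}

This section gives upper and lower bounds for model \eqref{model} with a general loss. They need one assumption on the class.

\begin{assumption}\label{convex}
The class $\cK$ is convex and contains zero.
\end{assumption}

Let $r_*=r+r^2(\log r)/p$. Note that $r_*\le2r$ when $p\ge r\log r$.

\begin{theorem}\label{upper}
Suppose Assumption \ref{convex} holds, and let $0<\varepsilon<1$. There is one estimator $\hat F$ such that, for all $1\le r\le p$,
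\begin{equation}\label{main}
\sup_{F\in\cA_r}E\|\hat F-F\|^2\le(1+\varepsilon)\,\bar R\Big(\frac{vr}{p}\Big)+C_\varepsilon\,\omega^2(\sqrt{vr_*}).
\end{equation}
The same estimator satisfies
\begin{equation}\label{safe}
\sup_{F\in\cK^p}E\|\hat F-F\|^2\le(1+\varepsilon)R(v)+C_\varepsilon\,\omega^2\big(\sqrt{v\log(2p)/p}\big).
\end{equation}
The constant $C_\varepsilon$ depends only on $\varepsilon$.
\end{theorem}

The first term in \eqref{main} corresponds to one function and $np/r$ observations. The second pays for the $r$ loadings of each output. Inequality \eqref{safe} bounds the price of looking for a low rank structure that is absent.

\begin{theorem}\label{lower}
Suppose Assumption \ref{convex} holds, and let $1\le r\le p$. Then
\begin{enumerate}
\item[(a)] $M(\cA_r)\ge R(v/\lceil p/r\rceil)\ge\frac12R(vr/p)$;
\item[(b)] $M(\cA_r)\ge\big(1-4\max\{r^{-1/2},(r/p)^{1/2}\}\big)\bar R(vr/p)$;
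\item[(c)] $M(\cA_r)\ge\omega^2(\sqrt v)/16$, provided that $r\ge2$ or $\cK=-\cK$.
\end{enumerate}
\end{theorem}

The two theorems and \eqref{scaling} immediately give the following.

\begin{corollary}\label{sharp}
Suppose Assumption \ref{convex} holds.
\begin{enumerate}
\item[(a)] If $r\ge2$ or $\cK=-\cK$, then, with constants depending only on $r$,
\[
M(\cA_r)\asymp R(v/p)+\omega^2(\sqrt v).
\]
\item[(b)] Along any sequence of problems with $r\to\infty$, $p\ge r\log r$ and $\omega^2(\sqrt{vr})=o(R(vr/p))$,
\[
M(\cA_r)=(1+o(1))\,\bar R(vr/p).
\]
The class, the design and the loss may all vary along the sequence.
\end{enumerate}
\end{corollary}

Examples \ref{sobolev} and \ref{point} show how the gain depends on the loss. We use Assouad's lemma (Tsybakov, 2009) in the following form. Suppose $\psi_1,\dots,\psi_N$ are orthogonal in $\HH$, a class contains $f_0+\sum_{i\in I}\psi_i$ for every $I\subset\{1,\dots,N\}$, and adding one $\psi_i$ changes the law of the data by Kullback--Leibler divergence at most one. Then the minimax risk of the class is at least $c\sum_i\|\psi_i\|^2$.

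\begin{example}\label{sobolev}
Let $\cK$ be the unit ball of $H^\nu([0,1]^d)$ for an integer $\nu>d/2$, and let the design be a regular grid. Take the $H^k$ norm as the loss, for an integer $0\le k<\nu$. If $p\ge r\log r$ and $r\le n^{d/(2\nu+d)}$, then, with constants depending on $\nu,d,\sigma$,
\begin{equation}\label{sobrate}
M(\cA_r)\asymp\Big(\frac r{np}\Big)^{\frac{2(\nu-k)}{2\nu+d}}+\Big(\frac rn\Big)^{\frac{\nu-k}{\nu}} .
\end{equation}
Indeed, the sampling inequality $\|f\|_{L_2}\le C(\|f\|_n+n^{-\nu/d}\|f\|_{H^\nu})$ (Utreras, 1988) and interpolation give $\omega(t)\le C(t+n^{-\nu/d})^{1-k/\nu}$. Least squares over $\cK$ has in-sample risk $O(u^{2\nu/(2\nu+d)})$ (van de Geer, 2000), so $R(u)\le C(u^{2\nu/(2\nu+d)}+n^{-2\nu/d})^{1-k/\nu}$. Since $n^{-2\nu/d}\le1/n$, Theorem \ref{upper} gives the upper bound.

For the lower bound, use $h^{-d}$ disjoint bumps of width $h$ and height $ch^\nu$. With $h\asymp(r/n)^{1/(2\nu)}$, merge them into $r$ functions of comparable norms. Assouad's lemma, applied to each output within their span, gives the second term. With $h\asymp(r/(np))^{1/(2\nu+d)}$, Assouad's lemma and Theorem \ref{lower}(a) give the first term if $h\ge n^{-1/d}$. For smaller $h$ the second term dominates.

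For $k=0$, compare \eqref{sobrate} with the bound $n^{-2\nu/(2\nu+d)}$ per output in Example 1 of Wang and Zhou (2020). In this case Corollary \ref{sharp}(b) applies when $r\to\infty$ and $r\log r\le p=o((n/r)^{d/(2\nu)})$. For $k>0$, no number of outputs yields a parametric rate.
\end{example}

\begin{example}\label{point}
Let $\|f\|=|f(x_0)|$ for a point $x_0$. For a linear functional on a convex class, $R(v)\le C\omega^2(\sqrt v)$ (Donoho, 1994). Under the conditions of Theorem \ref{lower}(c), it follows that $M(\cA_r)\asymp R(v)$ for every $p$. Thus a rank constraint does not improve the minimax rate at a point.
\end{example}

\section{Relaxation of the rank constraint}\label{relaxation}

Under prediction loss we can describe the cost of the loadings more precisely. We can also drop convexity, and let each output have its own design.

\begin{assumption}\label{star}
The class $\cK$ is star-shaped, and one of the following holds.
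\begin{enumerate}
\item[(a)] The data follow \eqref{model}, and $\|\cdot\|=\|\cdot\|_n$.
\item[(b)] The data are $(x_{ij},f_j(x_{ij})+\xi_{ij})$, where the $np$ points $x_{ij}$ are drawn independently from a known law $\mu$, independently of the Gaussian errors. The norm is that of $L_2(\mu)$, functions equal $\mu$-almost everywhere are identified, and all functions in $\cK$ are bounded in absolute value by $K_\infty$.
\end{enumerate}
\end{assumption}

Under Assumption \ref{star}(b), constants may depend on $K_\infty/\sigma$. For $\cG\subset\cK$, let $\cR_m(\cG)$ be the univariate minimax risk over $\cG$ from $m$ independent samples of size $n$. For a subspace $L\subset\HH$ and $\delta\ge0$, put $\cK_{L,\delta}=\{f\in\cK:\dist(f,L)\le\delta\}$. Define
\[
\cA_{r,\delta}=\bigcup_{\dim L\le r}(\cK_{L,\delta})^p,\qquad
S_r(\delta)=\sup_{\dim L\le r}\cR_1(\cK_{L,\delta}),\qquad
\rho^2=\cR_{\lceil p/r\rceil}(\cK).
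\]
Thus $\cA_{r,0}=\cA_r$. The quantity $S_r(\delta)$ is the worst-case risk of an oracle who knows the subspace, and $\rho$ is the univariate error with about $np/r$ observations.

\begin{theorem}\label{relaxed}
Suppose Assumption \ref{star} holds. For all $1\le r\le p$ and $\delta\ge0$,
\[
\max\{\rho^2,S_r(\delta)\}\le M(\cA_{r,\delta})\le C\,S_r(\delta+\rho)\le C'\big[\rho^2+\min\{rv+\delta^2,\cR_1(\cK)\}\big].
\]
Moreover, $M(\cA_{r,\delta})\asymp S_r(\delta)$ whenever $\delta\ge\rho$.
\end{theorem}

In words, an unknown subspace is no worse, up to a constant, than a subspace known to accuracy $\rho$. When Assouad's lemma gives the right univariate rate, the explicit bound is attained for every $\delta$, including $\delta=0$.

\begin{corollary}\label{cube}
Suppose Assumption \ref{star} holds. Suppose $\cK$ contains all the functions $f_0+\sum_{i\in I}\psi_i$, $I\subset\{1,\dots,N\}$, where the $\psi_i$ are orthogonal, $\|\psi_i\|^2\le v$, and $\sum_i\|\psi_i\|^2\ge\kappa\cR_1(\cK)$ for some $\kappa>0$. Then, with constants that may also depend on $\kappa$, for all $1\le r\le p$ and $\delta\ge0$,
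\[
M(\cA_{r,\delta})\asymp\cR_{\lceil p/r\rceil}(\cK)+\min\{rv+\delta^2,\cR_1(\cK)\}.
\]
\end{corollary}

\begin{example}
Take independent uniform designs on $[0,1]^d$. The univariate rate is $n^{-\gamma}$ for each of the following classes, by their classical entropy estimates and Yang and Barron (1999):
\begin{itemize}
\item a H\"older ball of any smoothness $\nu>0$, with $\gamma=2\nu/(2\nu+d)$;
\item the nondecreasing functions from $[0,1]$ to $[0,1]$, with $\gamma=2/3$;
\item the convex $1$-Lipschitz functions bounded by one, with $\gamma=4/(d+4)$.
\end{itemize}
The condition of Corollary \ref{cube} holds with disjoint bumps added to zero, to a linear function and to a quadratic, respectively. Hence, for all $1\le r\le p$ and with constants depending on the class and on $\sigma$,
\[
M(\cA_r)\asymp\Big(\frac r{np}\Big)^\gamma+\min\Big\{\frac rn,\,n^{-\gamma}\Big\}.
\]
\end{example}

One might expect $M(\cA_r)\asymp\rho^2+S_r(0)$ for every class. This fails even for symmetric convex classes, so the tolerance in Theorem \ref{relaxed} cannot simply be deleted.

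\begin{proposition}\label{counter}
For all $1\le r\le p$ there are a design and a symmetric convex class such that, under Assumption \ref{star}(a),
\[
M(\cA_r)\ge c\,rv,\qquad \rho^2+S_r(0)\le C\,rv\Big(\frac rp+\sqrt{\frac{\log(2p)}r}\Big).
\]
\end{proposition}

For $p=r^2$ and large $r$, the two sides differ by a factor of order at least $\sqrt{r/\log r}$.

\section{Discussion}

We have bounded the minimax risk of reduced rank regression above and below by univariate quantities. In a minimax sense, Theorem \ref{upper} supports the conjecture of Wang and Zhou (2020), since one procedure exploits every rank at the additional cost in \eqref{safe}. Example \ref{point} shows that the benefit depends on the loss. We make no claim about their particular estimator.

Several questions are left open. Our estimators search over exponentially many candidates, and the proof of Theorem \ref{upper} relies on Gaussian errors. We do not know whether $r_*$ can be replaced by $r$ when $p<r\log r$. Finally, for exact and growing rank, our bounds match under the conditions of Corollaries \ref{sharp}(b) and \ref{cube} and in Example \ref{sobolev}, but not for every class and loss.

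\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}

\section{Multivariate function classes}

We record three properties of the classes $\cA_r$ and $\cA_{r,\delta}$. They are proved in Appendix \ref{proofs}. The first says that a subspace close to $O(r)$ well chosen components is close, on average, to all of them.

\begin{proposition}\label{columns}
Let $g_1,\dots,g_p\in\HH$ span a space of dimension at most $r\le p$. Let $c_1,\dots,c_p\ge0$, and let $q>r$ be an integer. There are weights $w_j\ge0$, of which at least one and at most $q$ are nonzero, such that $\sum_jw_jc_j\le\sum_jc_j$ and, for every finite-dimensional subspace $Q\subset\HH$,
\[
\big(1-\sqrt{r/q}\big)^2\sum_j\dist^2(g_j,Q)\le\sum_jw_j\dist^2(g_j,Q).
\]
\end{proposition}

The second supplies the pooling vectors. It is essential that the pooled functions lie exactly in $\cK$, because a univariate minimax estimator has no guarantee outside $\cK$.

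\begin{proposition}\label{pool}
Suppose Assumption \ref{convex} holds. Let $0<\eta\le1/8$ and $q=\lceil r/\eta^2\rceil$. There is a family $\cW$ of subsets of $\RR^p$, each of size at most $q$, with $\log|\cW|\le C_\eta\,pr_*$ and the following property. For every $F\in\cA_r$ there are $a_1,\dots,a_p\in\RR^p$ such that
\begin{enumerate}
\item[(i)] $\{a_j:j\in J\}\in\cW$ whenever $1\le|J|\le q$;
\item[(ii)] $a_j^TF\in\cK$ for every $j$;
\item[(iii)] $\sum_j|a_j|^2\le(1+3\eta)^2r$;
\item[(iv)] $\sum_j\dist^2(a_j^TF,Q)\ge(1-3\eta)^2\sum_j\dist^2(f_j,Q)$ for every finite-dimensional subspace $Q\subset\HH$.
\end{enumerate}
\end{proposition}

The third is an entropy bound. It plays the role of the bound for Sobolev balls in Appendix A of Wang and Zhou (2020).

\begin{proposition}\label{entropy}
Suppose Assumption \ref{star} holds, and let $\beta^2=S_r(\delta+\rho)$. For $t>0$ and $\lambda\ge1$, the intersection of $\cA_{r,\delta}$ with any ball of radius $\lambda t$ in $\HH^p$ can be partitioned into at most $\exp\{33p(1+t^2/v)\}$ sets of diameter at most $288\lambda\beta$.
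\end{proposition}

\section{Proofs of the Theorems}

We first state three lemmas, whose proofs are in Appendix \ref{proofs}. The first is the usual product prior bound, and it holds for both kinds of design.

\begin{lemma}\label{product}
Take disjoint groups of outputs of sizes $m_1,m_2,\dots$, and classes $\cG_i\subset\cK$. Suppose that, for every choice of $g_i\in\cG_i$, the class $\cA$ contains the function whose components equal $g_i$ in group $i$ and vanish outside the groups. Then $M(\cA)\ge p^{-1}\sum_im_i\cR_{m_i}(\cG_i)$.
\end{lemma}

The second selects among subspaces when the loss is not directly observable. It combines the affine estimators of Donoho (1994) with aggregation through linear functionals, as in Goldenshluger (2009) and Juditsky and Nemirovski (2022).

\begin{lemma}\label{select}
Suppose Assumption \ref{convex} holds. Let $E_1,\dots,E_N$ be subspaces of $\HH^p$ of dimension at most $D$, where $D\ge1$. In model \eqref{model} there is an estimator such that, for all $F\in\cK^p$,
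\[
\big(E\|\hat F-F\|^2\big)^{1/2}\le\min_i\dist(F,E_i)+C\,\omega\big(\sqrt{v(D+\log N)/p}\big).
\]
\end{lemma}

The third is a version of the Le Cam--Birg\'e bound.

\begin{lemma}\label{net}
Under Assumption \ref{star} there is a constant $0<c_0\le1$ with the following property. Let $\cA\subset\cK^p$ and $\Delta>0$. Suppose that every subset of $\cA$ with pairwise distances greater than $\Delta$ has at most $\exp(c_0ps^2/v)$ points in any ball of radius $s\ge\Delta$. Then $M(\cA)\le C(\Delta^2+v)$.
\end{lemma}

\subsection{Proof of Theorem \ref{upper}}

Fix $0<\eta\le1/8$, and suppose first that $r$ is known. Put $u=vr/p$. Following Nemirovski (2000), draw independent standard normal vectors $Z_j'$ and form
\[
Y_j'=Y_j+\sqrt{\eta v}\,Z_j',\qquad Y_j''=Y_j-\sqrt{v/\eta}\,Z_j'.
\]
These are independent copies of the experiment, with noise levels $(1+\eta)v$ and $(1+1/\eta)v$.

Take $q$ and $\cW$ from Proposition \ref{pool}. For each vector $a$ in a member of $\cW$, choose a univariate estimator for the noise level $(1+\eta)v|a|^2$ whose maximal risk over $\cK$ is within $\eta\bar R(u)$ of the minimax risk. Apply it to $\sum_ja_jY_j'$, and call the result $\hat g_a$. Let $Q_W=\operatorname{span}\{\hat g_a:a\in W\}$.

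Fix $F\in\cA_r$, take $a_1,\dots,a_p$ from Proposition \ref{pool}, and put
\[
g_j=a_j^TF,\qquad c_j=E\|\hat g_{a_j}-g_j\|^2 .
\]
By (ii), $c_j\le\bar R((1+\eta)v|a_j|^2)+\eta\bar R(u)$. Jensen's inequality and (iii) then give
\[
\frac1p\sum_jc_j\le\big\{(1+\eta)(1+3\eta)^2+\eta\big\}\bar R(u).
\]
Apply Proposition \ref{columns} to these $g_j$ and $c_j$. The weights $w_j$ and their support $J$ depend on $F$ but not on the data. By (i), $W=\{a_j:j\in J\}$ belongs to $\cW$, and $\dist(g_j,Q_W)\le\|\hat g_{a_j}-g_j\|$ for $j\in J$. Property (iv) and Proposition \ref{columns} hold for all subspaces, and hence for the random subspace $Q_W$. Therefore
\[
(1-3\eta)^2(1-\eta)^2\,E\sum_j\dist^2(f_j,Q_W)\le\sum_jw_jc_j\le\sum_jc_j .
\]
It follows that
\[
E\min_{W\in\cW}\dist^2(F,Q_W^p)\le(1+C\eta)\bar R(u).
\]

Conditionally on the first copy, apply Lemma \ref{select} to the second copy and the subspaces $Q_W^p$. Their dimensions are at most $qp$, and $qp+\log|\cW|\le C_\eta pr_*$. By Minkowski's inequality and \eqref{scaling}, the resulting estimator $\hat F_r$ satisfies
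\begin{equation}\label{root}
\big(E\|\hat F_r-F\|^2\big)^{1/2}\le(1+C\eta)\bar R(vr/p)^{1/2}+C_\eta\,\omega(\sqrt{vr_*}),\qquad F\in\cA_r .
\end{equation}

To remove the dependence on $r$, split the original data in the same way. From the copy with noise level $(1+\eta)v$, compute $\hat F_1,\dots,\hat F_p$ and an elementwise estimator with maximal risk at most $(1+\eta)^2R(v)$. By \eqref{scaling}, the increased noise only changes the constants in \eqref{root}. Apply Lemma \ref{select} to the other copy and the $p+1$ lines spanned by these estimates. The root mean squared error of the result exceeds that of each candidate by at most
\[
C_\eta\,\omega\big(\sqrt{v\log(2p)/p}\big)\le C_\eta\,\omega(\sqrt v).
\]
Now use $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, and take $\eta$ to be a small multiple of $\varepsilon$. This proves \eqref{main} and \eqref{safe}. \qed

\subsection{Proof of Theorem \ref{lower}}

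For (a), divide the outputs into $r$ groups of sizes at most $\lceil p/r\rceil\le2p/r$, and use Lemma \ref{product} and \eqref{scaling}.

For (b), let $u=vr/p$ and $\eta=\max\{r^{-1/2},(r/p)^{1/2}\}\le1$. The value $\bar R(u)$ is the supremum of
\[
T=\alpha_1R(t_1u)+\alpha_2R(t_2u)
\]
over $\alpha_i,t_i\ge0$ with $\sum_i\alpha_i=\sum_i\alpha_it_i=1$. Fix such a choice. If $t_i<\eta$, raise $t_i$ to $\eta$. If $t_i>1/\eta$, replace $(\alpha_i,t_i)$ by $(\eta\alpha_it_i,1/\eta)$. By \eqref{scaling}, neither change decreases $T$. Afterwards $\eta\le t_i\le1/\eta$, and both $\sum_i\alpha_i$ and $\sum_i\alpha_it_i$ are at most $1+\eta$.

For $i=1,2$, form $N_i=\lfloor\alpha_it_ir/(1+\eta)^2\rfloor$ groups of size $m_i=\lceil p/(rt_i)\rceil$. Since $p/(rt_i)\ge1/\eta$, we have $m_i\le(1+\eta)p/(rt_i)$. Thus there are at most $r$ groups, and they use at most $p$ outputs. By \eqref{scaling}, $m_iR(v/m_i)\ge pR(t_iu)/(rt_i)$ and $R(t_iu)/t_i\le R(u)/\eta$. Lemma \ref{product} gives
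\[
M(\cA_r)\ge\sum_i\frac{N_i}{rt_i}R(t_iu)\ge\frac T{(1+\eta)^2}-\frac{2R(u)}{\eta r}\ge(1-2\eta)T-2\eta\bar R(u).
\]
Taking the supremum proves (b) when $\eta<1/4$, and otherwise (b) is trivial.

For (c), take $f,g\in\cK$ with $\|f-g\|_n\le\sqrt v$. If $\cK=-\cK$, replace them by $\pm(f-g)/2$. In either case $\{f,g\}^p\subset\cA_r$. The two univariate laws have total variation distance at most $1/2$, so $\cR_1(\{f,g\})\ge\|f-g\|^2/16$. Apply Lemma \ref{product} with groups of size one. \qed

\subsection{Proof of Theorem \ref{relaxed} and Corollary \ref{cube}}

Both lower bounds in Theorem \ref{relaxed} follow from Lemma \ref{product}. For $\rho^2$, use $r$ groups of sizes at most $\lceil p/r\rceil$. For $S_r(\delta)$, use groups of size one and $\cG_i=\cK_{L,\delta}$.

Let $\beta^2=S_r(\delta+\rho)$, $\lambda^2=66/c_0$ and $\Delta=288\lambda\max\{\beta,\sqrt v\}$. For $s\ge\Delta$, apply Proposition \ref{entropy} with $t=s/\lambda\ge\sqrt v$. It partitions the part of $\cA_{r,\delta}$ in a ball of radius $s$ into at most $\exp(c_0ps^2/v)$ sets of diameter at most $\Delta$. Lemma \ref{net} gives $M(\cA_{r,\delta})\le C(\beta^2+v)$.

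To remove $v$, put $B=\sup_{f\in\cK}\|f\|$. The two-point bound for zero and a multiple of some $f\in\cK$ gives
\begin{equation}\label{segment}
S_1(0)\ge\min\{v,B^2\}/16 .
\end{equation}
If $B^2\ge v$, then $v\le16\beta^2$. Otherwise the zero estimator has risk at most $B^2\le16\beta^2$. In both cases $M(\cA_{r,\delta})\le C\beta^2$.

Next we show that $S_r(\delta')\le C(rv+\delta'^2)$ for every $\delta'\ge0$. Let $\dim L\le r$ and $\Delta=4\delta'+(4rv/c_0)^{1/2}$. Points of $\cK_{L,\delta'}$ more than $\Delta$ apart have projections onto $L$ more than $\Delta/2$ apart. A ball of radius $s\ge\Delta$ therefore contains at most
\[
(1+4s/\Delta)^r\le\exp(4rs^2/\Delta^2)\le\exp(c_0s^2/v)
\]
such points, and Lemma \ref{net} with $p=1$ proves the claim. Together with $S_r(\delta')\le\cR_1(\cK)$, this gives the last inequality of the theorem.

Finally, $\cK_{L,2\delta}\subset2\cK_{L,\delta}$. Halving the responses and adding noise to restore their variance shows that $S_r(2\delta)\le4S_r(\delta)$. This proves the statement for $\delta\ge\rho$.

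For Corollary \ref{cube}, it remains to bound $S_r(\delta)$ from below. Merge the $\psi_i$ into sums of squared norm at most $2v$, all but at most one of which have squared norm at least $v$. Keep the $r-1$ largest sums, or all of them if there are fewer, and let $L$ be their span together with $f_0$. Assouad's lemma gives
\[
S_r(0)\ge c\min\{(r-1)v,\kappa\cR_1(\cK)\}.
\]
The case $r=1$ is covered by \eqref{segment}, since $\cR_1(\cK)\le B^2$. This suffices when $\delta^2<v$. When $\delta^2\ge v$, some subfamily of the $\psi_i$ has total squared norm between $\frac12\min\{\delta^2,\kappa\cR_1(\cK)\}$ and $\delta^2$. Its cube lies within $\delta$ of the span of $f_0$, so $S_r(\delta)\ge c\min\{\delta^2,\kappa\cR_1(\cK)\}$. \qed

\section{Proofs of Propositions and Lemmas}\label{proofs}

\subsection{Proof of Proposition \ref{columns}}

If $q\ge p$, take all $w_j=1$. Otherwise we use Lemma 3.6 of Boutsidis, Drineas and Magdon-Ismail (2014), which states the following. If $\ell_1,\dots,\ell_p\in\RR^r$ satisfy $\sum_j\ell_j\ell_j^T=I_r$, if $c_j\ge0$, and if $r<q\le p$, then there are weights $w_j\ge0$, at most $q$ of them nonzero, with
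\[
\sum_jw_j\ell_j\ell_j^T\succeq\big(1-\sqrt{r/q}\big)^2I_r,\qquad \sum_jw_jc_j\le\sum_jc_j .
\]
(In their statement the $c_j$ are the squared norms of arbitrary vectors.)

The space $\{a:\sum_ja_jg_j=0\}$ has codimension at most $r$ in $\RR^p$. Choose a $p\times r$ matrix $V$ with orthonormal columns whose range contains the orthogonal complement of this space, and let $\ell_j^T$ be its rows. Then $g_j=\sum_kV_{jk}h_k$ with $h_k=\sum_jV_{jk}g_j$. Let $\Gamma\succeq0$ be the Gram matrix of the projections of the $h_k$ onto $Q^\perp$. We have $\dist^2(g_j,Q)=\ell_j^T\Gamma\ell_j$, so the claim follows by taking the trace of the matrix inequality against $\Gamma$. \qed

\subsection{Proof of Proposition \ref{pool}}

Let $\mathcal U$ be an $\eta$-net, in operator norm, of the $p\times r$ matrices with orthonormal columns, consisting of such matrices. Let $\mathcal B$ be an $(\eta/p)$-net of the unit ball of $\RR^r$. We may take $|\mathcal U|\le(3/\eta)^{pr}$ and $|\mathcal B|\le(3p/\eta)^r$. Let $\cW$ consist of the sets $\{Ub_1,\dots,Ub_q\}$ with $U\in\mathcal U$ and $b_i\in\mathcal B$, repetitions allowed. Since $\log p\le\log r+p/r$,
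\[
\log|\cW|\le pr\log(3/\eta)+qr\log(3p/\eta)\le C_\eta\,pr_* .
\]

Fix $F\in\cA_r$. As in the preceding proof, there is a $p\times r$ matrix $V$ with orthonormal columns and rows $\ell_j^T$ such that $a^TF$ depends on $a$ only through $V^Ta$. Choose $U\in\mathcal U$ within $\eta$ of $V$. The singular values of $V^TU$ then lie in $[1-\eta,1]$. With $\mathbf1$ the vector of ones, put
\[
z_j=(1-2\eta)\ell_j+\frac\eta pV^T\mathbf1 .
\]
Then $|z_j|\le(1-2\eta)|\ell_j|+\eta p^{-1/2}\le1-\eta$. Hence there is $b_j\in\mathcal B$ within $\eta/p$ of $(V^TU)^{-1}z_j$. Set $a_j=Ub_j$. Property (i) holds by construction. Also $|a_j|\le|\ell_j|+3\eta p^{-1/2}$ and $\sum_j|\ell_j|^2=r$, which gives (iii).

We have $V^Ta_j=z_j+\zeta_j$ with $|\zeta_j|\le\eta/p$. Thus $V^Ta_j=V^T\Lambda_j$, and so $a_j^TF=\Lambda_j^TF$, where
\[
\Lambda_j=(1-2\eta)e_j+\frac\eta p\mathbf1+V\zeta_j
\]
and $e_j$ is the $j$th coordinate vector. Every entry of $V\zeta_j$ has absolute value at most $\eta/p$. The entries of $\Lambda_j$ are therefore nonnegative and sum to at most one. Assumption \ref{convex} gives (ii).

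The matrix $\Lambda$ with columns $\Lambda_j$ differs from $(1-2\eta)I+(\eta/p)\mathbf1\mathbf1^T$ by a matrix of norm at most $\eta$. Its smallest singular value is thus at least $1-3\eta$. If $\Gamma$ is the Gram matrix of the projections of the $f_j$ onto $Q^\perp$, then $\tr(\Lambda^T\Gamma\Lambda)\ge(1-3\eta)^2\tr\Gamma$. This is (iv). \qed

\subsection{Proof of Proposition \ref{entropy}}

We need a consequence of Fano's inequality.

\begin{lemma}\label{fano}
Suppose Assumption \ref{star} holds, $\cG\subset\cK$, and $\cR_m(\cG)\le\alpha^2$ with $\alpha>0$. For $k\ge1$, the intersection of $k\cG$ with any ball of radius $kt$ can be partitioned into at most $\exp(1+3mt^2/v)$ sets of diameter at most $8k\alpha$.
\end{lemma}

\begin{proof}
By dilation we may take $k=1$. Consider $N$ points of the intersection with pairwise distances greater than $4\alpha$. By Markov's inequality, a nearly minimax estimator identifies the true point with error probability at most $1/4$. The pairwise Kullback--Leibler divergences are at most $2mt^2/v$. Fano's inequality gives $\frac34\log N\le\log2+2mt^2/v$. Take a maximal such set, and assign each point of the intersection to a nearest member.
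\end{proof}

Since $\cA_{r,\delta}\subset\lambda\cA_{r,\delta}$, it is enough to prove the proposition for $\lambda=1$. Let $F^0$ be the center of the ball, $m=\lceil p/r\rceil$ and $\delta'=\delta+\rho$. We fix in advance all the partitions supplied by Lemma \ref{fano}, and give each $F$ in the intersection a label in two stages. For an integer $A$, there are at most $2^{Ap}$ vectors of $p$ positive integers with root mean square at most $A$, because their entries sum to at most $Ap$.

\textbf{Stage 1: the subspace.} Put $k_j=\lfloor\|f_j-f_j^0\|/t\rfloor+1$, so that $\sum_jk_j^2\le4p$. Choose $L$ of dimension at most $r$ with $F\in(\cK_{L,\delta})^p$, and let $g_j$ be the projection of $f_j$ onto $L$. Apply Proposition \ref{columns} with $q=4r$ and $c_j=k_j^2$, and let $J$ be the support of the weights.

The function $f_j$ lies in $k_j\cK$ and within $k_jt$ of $f_j^0$. Lemma \ref{fano} partitions this set into cells of diameter at most $8k_j\rho$. The first label of $F$ consists of $(k_j)_{j\le p}$, the set $J$, and the cells of $f_j$ for $j\in J$. As $rm\le2p$, the number of first labels is at most
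\[
2^{3p}\exp\{4r(1+3mt^2/v)\}\le2^{3p}\exp(4p+24pt^2/v).
\]
For each label that occurs, fix one $F'$ with that label, and let $L'$ be its subspace. If $F$ has the same label, then for $j\in J$,
\[
\dist(g_j,L')\le\|g_j-f_j\|+\|f_j-f_j'\|+\dist(f_j',L')\le2\delta+8k_j\rho\le8k_j\delta'.
\]
Using the weights that belong to $F$, we obtain
\[
\sum_j\dist^2(g_j,L')\le4\cdot64\,\delta'^2\sum_jw_jk_j^2\le1024\,p\,\delta'^2 .
\]
Hence the root mean square of the distances $\dist(f_j,L')$ is at most $33\delta'$.

\textbf{Stage 2: the components.} Put $l_j=k_j+\lceil\dist(f_j,L')/\delta'\rceil$. These integers have root mean square at most $36$. Since $\cK$ is star-shaped, $f_j$ lies in $l_j\cK_{L',\delta'}$, and it is within $l_jt$ of $f_j^0$. Lemma \ref{fano} with $m=1$ partitions this set into at most $\exp(1+3t^2/v)$ cells of diameter at most $8l_j\beta$. The second label consists of $(l_j)_{j\le p}$ and the cells of all the $f_j$.

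Two functions that share both labels are within $8\cdot36\,\beta=288\beta$ of each other. The number of pairs of labels is at most
\[
2^{39p}\exp(5p+27pt^2/v)\le\exp\{33p(1+t^2/v)\}.
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{counter}}

We identify $f$ with $\theta(f)$. By rescaling the class, we may assume $v=1/r$. Let $\Pi$ be the set of $p$-tuples $\pi=(\pi_1,\dots,\pi_p)$ of points of $\{\pm r^{-1/2}\}^r$. Let $|\cdot|_\pi$ be the gauge of the convex hull of $\pm\pi_1,\dots,\pm\pi_p$. Put $\tau^2=1/(rp)$, $n=r(1+|\Pi|)$, and
\[
\cK=\Big\{\Big(\sum_\pi z_\pi,\ \tau z\Big):\ z=(z_\pi)\in(\RR^r)^\Pi,\ \sum_\pi|z_\pi|_\pi\le1\Big\}\subset\RR^n .
\]
This set is symmetric and convex. Each element determines $z$ linearly, and its second block has norm at most $\tau$. Estimating the first block by the data and the second by zero gives $\rho^2\le r/p+\tau^2\le2r/p$.

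For $\pi\in\Pi$, define $F^\pi$ by letting its $j$th component have $z_\pi=\pi_j$ and all other $z_{\pi'}=0$. Then $F^\pi\in\cA_r$. If $\pi$ and $\pi'$ differ in one of their $rp$ signs, the divergence between the two laws is $(4/r+2p\tau^2)/(2v)=3$. Under the uniform prior, each sign is therefore misidentified with probability at least $e^{-3}/4$. Each wrong sign in a first block adds at least $1/(rp)$ to the loss. Hence $M(\cA_r)\ge e^{-3}/4$.

Now let $\dim L\le r$. By Auerbach's lemma, there are at most $r$ elements $z^{(i)}$ of $\cK\cap L$ such that every element of $\cK\cap L$ is a combination of them with coefficients in $[-1,1]$. On $\cK\cap L$ we thus have
\[
|z_\pi|_\pi\le\alpha_\pi:=\sum_i|z^{(i)}_\pi|_\pi,\qquad\sum_\pi\alpha_\pi\le r .
\]
Let $Z$ be standard normal in $\RR^r$, and put $X_\pi=\max_j|\langle Z,\pi_j\rangle|$. For every $t\ge0$ and every element of $\cK\cap L$,
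\[
\Big\langle Z,\sum_\pi z_\pi\Big\rangle\le\sum_\pi|z_\pi|_\pi X_\pi\le t+\sum_\pi\alpha_\pi(X_\pi-t)_+ .
\]
We have $E(X_\pi-t)_+\le pe^{-t^2/2}$. With $t^2=2\log(rp)$, the set of first blocks of $\cK\cap L$ has Gaussian width at most $1+2\sqrt{\log p}$. Least squares over this set satisfies $|\hat x-x|^2\le2\sqrt v\,\langle Z,\hat x-x\rangle$. Consequently
\[
S_r(0)\le2(1+2\sqrt{\log p})/\sqrt r+\tau^2 ,
\]
which completes the proof. \qed

\subsection{Proof of Lemma \ref{product}}

We first recall why $\cR_m(\cG)$ is the supremum of the Bayes risks of finitely supported priors. Randomization can be ignored because the loss is convex. Fix $g_0\in\cG$, with law $P_0$. All the laws are equivalent to $P_0$. On $L_2(P_0;\HH)$, the risk at each $g$ is convex and, by Fatou's lemma, lower semicontinuous, so it is weakly lower semicontinuous. The sublevel sets of the risk at $g_0$ are weakly compact. By the finite intersection property, $\cR_m(\cG)$ is the supremum of the minimax risks of the finite subsets of $\cG$. The minimax theorem for finite parameter sets gives the claim.

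Now draw the $g_i$ independently from nearly least favorable priors. The posterior of $g_i$ depends only on the data of group $i$, so the Bayes risks add. \qed

\subsection{Proof of Lemma \ref{select}}

Stack the $Y_j$ and divide by $\sqrt p$. The data become $\mathbf Y=\Theta(F)+\sqrt{v/p}\,Z$, where $\Theta$ is linear and $|\Theta(F)|=\|F\|_n$. Put $s^2=v(D+\log N)/p$. By \eqref{scaling} and Minkowski's inequality,
\[
\|G\|\le\omega(s)+\frac{\omega(s)}s|\Theta(G)|,\qquad G\in\cK^p-\cK^p .
\]
Let $\phi$ be a unit vector of $\HH^p$. The minimax theorem for a bi-affine function on two convex sets, one of them compact (Sion, 1958), gives
\[
\min_{|b|\le\omega(s)/s}\ \sup_{G\in\cK^p-\cK^p}\{\langle\phi,G\rangle-\langle b,\Theta(G)\rangle\}\le\omega(s).
\]
For a minimizer $b$, the function $F\mapsto\langle\phi,F\rangle-\langle b,\Theta(F)\rangle$ has oscillation at most $\omega(s)$ on $\cK^p$. Adding a constant to $\langle b,\mathbf Y\rangle$ therefore gives an estimator $T_\phi$ of $\langle\phi,F\rangle$ with bias at most $\omega(s)/2$. Its noise is Gaussian with variance at most $\omega^2(s)/(D+\log N)$.

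Let $\Phi$ be the union of $\frac12$-nets of the unit spheres of all the spaces $E_i+E_k$, with $|\Phi|\le N^25^{2D}$. Then
\[
X=\max_{\phi\in\Phi}|T_\phi-\langle\phi,F\rangle|\quad\text{satisfies}\quad EX^2\le C\omega^2(s).
\]
Let $\tilde F$ minimize $\max_\phi|T_\phi-\langle\phi,G\rangle|$ over $G$ in the span of $\Phi$. Then $|\langle\phi,\tilde F-F\rangle|\le2X$ for $\phi\in\Phi$. By the net property, $|\langle G,\tilde F-F\rangle|\le4X\|G\|$ for every $G\in E_i+E_k$.

Let $\hat F$ and $F^*$ be points of $\bigcup_iE_i$ nearest to $\tilde F$ and to $F$, respectively. Since $\|\hat F-\tilde F\|\le\|F^*-\tilde F\|$,
\[
\|\hat F-F\|^2-\|F^*-F\|^2\le2\langle\hat F-F^*,\tilde F-F\rangle\le8X\big(\|\hat F-F\|+\|F^*-F\|\big).
\]
Hence $\|\hat F-F\|\le\|F^*-F\|+8X$, and the lemma follows. \qed

\subsection{Proof of Lemma \ref{net}}

Let $\tau=1/(16\sigma^2)$ under Assumption \ref{star}(a), and $\tau=1/(16\max\{\sigma,K_\infty\}^2)$ under (b). Set $c_0=\tau\sigma^2/40$. Take a maximal subset of $\cA$ with pairwise distances greater than $\Delta$. It is locally finite under (a) and finite under (b), so a least squares estimator $\hat F$ over it exists. Fix $F\in\cA$ and a point $G^0$ of the subset with $\|G^0-F\|\le\Delta$.

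Consider another point $G$ of the subset and one observation of output $j$. Let $A$ and $A_0$ be the values of $g_j-f_j$ and $g_j^0-f_j$ at its design point. The difference of the squared residuals is $X=A^2-A_0^2-2\xi(A-A_0)$. Integrating over $\xi$ gives
\[
E_\xi e^{-\tau X}=\exp\{-\tau(A^2-A_0^2)+2\tau^2\sigma^2(A-A_0)^2\}\le\exp\{-\tfrac34\tau A^2+\tfrac54\tau A_0^2\}.
\]
Under (a), the right side is not random. Under (b), both terms in its exponent have absolute value at most one, and we integrate over the design point using $e^{y-x}\le1-x/2+2y$ for $x,y\in[0,1]$. In both cases, the probability that $G$ fits the data at least as well as $G^0$ is at most
\[
\exp\big\{\tau np\big(-\tfrac38\|G-F\|^2+\tfrac52\Delta^2\big)\big\}.
\]
For $\|G-F\|\ge4\Delta$, this is at most $\exp(-8c_0p\|G-F\|^2/v)$. A union bound now gives
\[
P(s\le\|\hat F-F\|<2s)\le\exp(-4c_0ps^2/v),\qquad s\ge4\Delta .
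\]
Summing over $s=4\Delta,8\Delta,\dots$ yields $E\|\hat F-F\|^2\le16\Delta^2+Cv/p$. \qed

\end{document}
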